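\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\myE}{\mathbb{E}}
\newcommand{\myP}{\mathbb{P}}
\newcommand{\myQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\done}{\hfill $\Box$ \bigskip}

\begin{document}

\begin{center}
{\LARGE \bf Coherence of Spread-Adjusted and \\[1mm] Generalized Linear Pools}

\bigskip
{\bf Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
A combination formula is coherent if, under some joint law, it merges distinct ideal forecasts into the conditional distribution of the outcome given all of them. The linear pool is known to be incoherent. We study how far this failure extends to two nonlinear relatives, for any number $k \geq 2$ of forecasts and strictly positive weights that sum to one. The spread-adjusted linear pool is coherent for density forecasts with full support if and only if its spread parameter $c$ is less than one. If the densities must be continuous and strictly positive, it is coherent if and only if $c$ lies strictly between the largest weight and one. This answers a question of Gneiting and Ranjan (2011). For a binary event, Dawid, DeGroot and Mortera (1995) conjectured that generalized linear pools are incoherent. We confirm this for smooth links that satisfy a growth condition at one end of the unit interval, and refute it for links that are regularly varying with index below $-1$ at both ends. In particular, the Student-$t$ link gives a coherent pool precisely when it has less than one degree of freedom.
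\end{abstract}

\section{Introduction}

When several predictive distributions are available for the same quantity, they are usually merged by a formula chosen in advance, most often the linear pool (Stone 1961). A minimal requirement on such a formula is that it be exactly right in at least one nontrivial situation. There should be a joint law under which each forecaster reports a conditional distribution, and the formula returns the conditional distribution given all the reports. Dawid, DeGroot and Mortera (1995) called this property coherence and studied it for binary events. Gneiting and Ranjan (2011) extended it to real-valued outcomes.

Most of what is known about the common formulas is negative. The linear pool is incoherent, and its lack of calibration is well documented (Dawid et al.~1995; Hora 2004; Ranjan and Gneiting 2010; Gneiting and Ranjan 2011, 2013; Kn\"uppel and Kr\"uger 2022). Kr\"uger (2026) obtains a parallel result for quantile averaging. Satop\"a\"a (2017) shows that an aggregate lying strictly between the extreme point forecasts can be coherent only if the information sets are infinite. On the positive side, Lichtendahl et al.~(2019) derive coherent formulas for binary events from Bayesian models, with the prior probability entering as an additional term.

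Our goal is to locate the limits of the negative results in two directions that Gneiting and Ranjan (2011) leave open. The first concerns the spread-adjusted linear pool, which grew out of meteorological practice (Berrocal, Raftery and Gneiting 2007; Glahn et al.~2009). It rescales each component about its median by a factor $c$ and then averages with weights $w_1, \ldots, w_k$. In their Sections 3.3 and 5, Gneiting and Ranjan ask whether any formula of this type is coherent. The second concerns generalized linear pools, which average after applying a link function. Their Theorem 3.4 shows, for bounded or square-integrable links, that these pools are incoherent for continuous distributions. They report and endorse the conjecture of Dawid et al.~(1995, pp.~282--283) that, with weights summing to one, incoherence also holds in broad generality for binary events. We know of no earlier resolution of either question.

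Section \ref{sec:theory} recalls the setting. Section \ref{sec:SLP} contains the main result. For strictly positive weights, the spread-adjusted linear pool is coherent for densities with full support exactly when $c < 1$, and for continuous, strictly positive densities exactly when $\max_i w_i < c < 1$. Thus an arbitrarily small contraction removes the incoherence of the linear pool. The components cannot, however, all come from one location-scale family.

Section \ref{sec:GLP} turns to binary events. The conjecture holds for smooth links under a growth condition at one endpoint, which covers the power, logit, probit and Cauchy links. It fails for links that blow up like a power greater than one at both endpoints, and also for a link on the closed unit interval whose derivative is H\"older continuous of every order below one. The paper closes with a discussion in Section \ref{sec:discussion}, and two technical proofs are deferred to appendices.

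\section{Combination formulas and coherence} \label{sec:theory}

We identify distributions on $\real$ with their cumulative distribution functions (CDFs). A {\em prediction space}\/ is a probability space $(\Omega, \cA, \myQ)$ that carries an observation $Y$, sub-$\sigma$-algebras $\cA_1, \ldots, \cA_k$, and random CDFs $F_1, \ldots, F_k$, where $F_i$ is $\cA_i$-measurable. Gneiting and Ranjan also include an independent uniform variable, which can always be adjoined. Throughout, $k \geq 2$, and the weights $w_1, \ldots, w_k$ are strictly positive and sum to 1.

We use three classes of distributions. The class $\cD^+$ comprises the CDFs that are strictly increasing on $\real$ and have a Lebesgue density. Its subclass $\cD^{++}$ comprises those with a continuous, strictly positive density. The class $\cB^+$ comprises the nondegenerate Bernoulli measures.

\begin{definition}[Gneiting and Ranjan 2011]
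A combination formula $G : \cF^k \to \cF$ is {\em coherent}\/ relative to the class $\cF$ if there is a prediction space in which
\begin{itemize}
\item[(C1)] $F_i = \cL(Y \mid \cA_i) \in \cF$ almost surely for each $i$,
\item[(C2)] $\myQ(F_i \neq F_j) > 0$ whenever $i \neq j$,
\item[(C3)] $\cL(Y \mid F_1, \ldots, F_k) = G(F_1, \ldots, F_k)$ almost surely.
\end{itemize}
\end{definition}

We abbreviate the random CDF $G(F_1, \ldots, F_k)$ as $G$. The following standard observation eliminates $Y$ from the problem.

\begin{proposition} \label{prop:reduce}
Conditions {\rm (C1)} and {\rm (C3)} imply that, almost surely,
\begin{equation} \label{eq:coh}
\myE[\, G(y) \mid F_i \,] = F_i(y) \qquad \mbox{for all } y \in \real \mbox{ and } i = 1, \ldots, k.
\end{equation}
Conversely, random elements $F_1, \ldots, F_k$ of $\cF$ that satisfy {\rm (\ref{eq:coh})} are the forecasts in a prediction space with properties {\rm (C1)} and {\rm (C3)}.
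\end{proposition}

{\em Proof.} By the tower property, both sides of (\ref{eq:coh}) equal $\myQ(Y \leq y \mid F_i)$. Using regular conditional distributions, the identity holds for all $y$ at once. For the converse, draw $Y$ from $G$ given $F_1, \ldots, F_k$, and put $\cA_i = \sigma(F_i)$. \done

\section{Spread-adjusted linear pool} \label{sec:SLP}

For $c > 0$ and $F \in \cD^+$ with median $\mu$, let $F^{(c)}(y) = F(\mu + (y - \mu)/c)$. The {\em spread-adjusted linear pool}\/ (SLP) is the formula
\[
G = \sum_{i=1}^k w_i \, F_i^{(c)},
\]
which preserves both $\cD^+$ and $\cD^{++}$. Our main result identifies its coherent instances.

\begin{theorem} \label{th:main}
Let $k \geq 2$, and let the weights be strictly positive and sum to $1$.
\begin{itemize}
\item[\rm (a)] The SLP is coherent relative to $\cD^+$ if and only if $c < 1$.
\item[\rm (b)] The SLP is coherent relative to $\cD^{++}$ if and only if $\max_i w_i < c < 1$.
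\end{itemize}
In the coherent cases, the prediction space can be chosen so that the $k$ medians are almost surely distinct and $\myE \, e^{a|Y|} < \infty$ for some $a > 0$.
\end{theorem}

We prove necessity in Section \ref{sec:nec} and sufficiency in Sections \ref{sec:chain} to \ref{sec:balance}.

\subsection{Necessary conditions} \label{sec:nec}

Assume (C1) to (C3) with $\cF = \cD^+$, so that (\ref{eq:coh}) holds. No moment conditions are imposed.

The case $c = 1$ is the linear pool, and we recall the argument. By (\ref{eq:coh}) and convexity,
\[
\sum_i w_i \, \myE \, (G(y) - F_i(y))^2 = \myE \Big[ G(y)^2 - \sum_i w_i F_i(y)^2 \Big] \leq 0
\]
for every $y$, contrary to (C2).

For $c > 1$ we use L\'evy's concentration function. Put
\[
r(\eta) = \sum_i w_i \, \myE \, \sup_x \, \{ F_i(x + \eta) - F_i(x) \}.
\]
An interval of length $\eta$ has mass at most $\sum_j w_j \sup_x \{ F_j(x + \eta/c) - F_j(x) \}$ under $G$. Hence (\ref{eq:coh}) gives $r(\eta) \leq r(\eta/c)$. Continuous CDFs are uniformly continuous, so $r(1) \leq r(c^{-n}) \to 0$ by bounded convergence. This is absurd, and we conclude that $c < 1$.

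Finally, let $F_j \in \cD^{++}$ have density $f_j$ and median $\mu_j$, and write $f_j^{(c)}$ for the density of $F_j^{(c)}$. Apply (\ref{eq:coh}) to the interval $(\mu_i, \mu_i + \eta]$, divide by $\eta$, and let $\eta \downarrow 0$. Fatou's lemma yields
\[
f_i(\mu_i) \; \geq \; \frac{w_i}{c} \, f_i(\mu_i) + \sum_{j \neq i} w_j \, \myE [\, f_j^{(c)}(\mu_i) \mid F_i \,] \; > \; \frac{w_i}{c} \, f_i(\mu_i),
\]
whence $w_i < c$. \done

\subsection{A Markov chain representation} \label{sec:chain}

From here on $c < 1$. Once the joint law of the medians is prescribed, equation (\ref{eq:coh}) is linear, and it can be solved by a discounted sum along a Markov chain. Such sums are a standard device for random affine recursions (Diaconis and Freedman 1999), and Markov chains that pass between the beliefs of several agents go back at least to Samet (1998).

Let $M = (M_1, \ldots, M_k)$ be a random vector in $S^k$, where $S \subseteq \real$ is a Borel set, and fix versions of the laws $\cL(M_j \mid M_i = y)$. Define a chain $(I_t, X_t)_{t \geq 0}$ on $\Xi = \{ 1, \ldots, k \} \times S$ as follows. In state $\xi = (i,y)$, select an index $j$ with probability $w_j$. If $j = i$, stay. Otherwise, jump to $(j, y')$, where $y'$ is drawn from $\cL(M_j \mid M_i = y)$. Write $P$ for the transition kernel, and $\myP_\xi$ and $\myE_\xi$ for probability and expectation when the chain starts in $\xi$. If the expected step length is bounded on $\Xi$, then
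\begin{equation} \label{eq:Z}
Z = (1 - c) \sum_{t \geq 0} c^t X_t = X_0 + \sum_{t \geq 1} c^t (X_t - X_{t-1})
\end{equation}
converges almost surely. Let $K_\xi$ be its CDF under $\myP_\xi$. Conditioning on the first step gives
\begin{equation} \label{eq:step}
K_\xi(y + c(z - y)) = \int K_{\xi'}(z) \, P(\xi, \mathrm{d}\xi'), \qquad z \in \real.
\end{equation}
We call the state $\xi = (i,y)$ {\em balanced}\/ if $K_\xi(y) = \frac12$.

\begin{lemma} \label{le:chain}
Let $\cF$ be $\cD^+$ or $\cD^{++}$. Suppose that the expected step length is bounded, and that every state $\xi$ is balanced and has $K_\xi \in \cF$. Then the SLP satisfies {\rm (C1)} and {\rm (C3)} in a prediction space in which $F_i$ has median $M_i$, and $\myE \, e^{a|Y|} \leq \sum_i w_i \, \myE \, e^{a|M_i|}$ for all $a > 0$.
\end{lemma}

{\em Proof.} Let $F_\xi(z)$ be the left-hand side of (\ref{eq:step}). Then $F_\xi \in \cF$ has median $y$, and $F_\xi^{(c)} = K_\xi$. With $F_i = F_{(i,M_i)}$ we get $G = \sum_j w_j K_{(j,M_j)}$ and $\sigma(F_i) = \sigma(M_i)$. At $\xi = (i,M_i)$ the right-hand side of (\ref{eq:step}) is $\myE[ G(z) \mid M_i ]$. Thus (\ref{eq:coh}) holds, and Proposition \ref{prop:reduce} applies.

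The observation $Y$ has the law of $Z$ when the chain starts from $(I, M_I)$, where $I$ is independent of $M$ and equals $i$ with probability $w_i$. This initial law is stationary, because a step amounts to redrawing $M$ given $M_I$ and then redrawing $I$. As $Z$ is a convex combination of the $X_t$, Jensen's inequality gives the moment bound. \done

It remains to find a law for $M$ that balances every state. The difficulty is that the chain must return from the tails, which tends to place $Z$ on the inner side of its starting point. Indeed, if $k = 2$ and each $K_\xi$ is replaced by a point mass at $y$, balance would require each forecaster, given her own median, to be equally likely to lie above or below the other. This is impossible for distinct medians (Samet, Samet and Schmeidler 2004).

We exploit an asymmetry that point masses lack. Take a state whose $K_\xi$ is very concentrated, and place it next to a state whose $K_\xi$ is comparatively diffuse. Jumps to the first state pull the second strongly to one side, whereas jumps in the opposite direction have little effect on the first.

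\subsection{The joint law of the medians} \label{sec:law}

Fix the numbers
\[
\theta = 0.02, \qquad \kappa = 0.003, \qquad \delta = 0.0001,
\]
and fix $\rho \in [0.99, 1)$ so that both sums $\sum_{\ell \geq 1} 2^{-\ell-1} \rho^{\pm \ell/2}$ are within $\delta$ of $\frac12$. Four further parameters, $R' \geq R \geq 1$, $d \in (0, \frac{1}{10}]$ and $\varepsilon \in (0, \frac{d}{4}]$, will be chosen in Lemma \ref{le:param}.

For each integer $n$, let the {\em hub}\/ $A_n$ be the interval $[n - \varepsilon, n + \varepsilon]$, and let its {\em satellites}\/ be $B_n^\pm = A_n \pm d$. We call these disjoint intervals {\em cells}, write $n(C) = n$ for each of the three, and let $S$ be the union of all cells. A state $(i,y)$ is said to lie in the cell that contains $y$. Each cell $C$ has two {\em partners}\/ $C^-$ and $C^+$, and two constants $R_C$ and $s_C$:
\begin{center}
\begin{tabular}{lcccc}
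\hline \hline
Cell $C$ & $C^-$ & $C^+$ & $R_C$ & $s_C$ \rule{0mm}{4.5mm} \\
\hline
$A_n$ & $B_n^-$ & $B_n^+$ & $R$ & $\theta$ \rule{0mm}{4.5mm} \\
$B_n^-$ or $B_n^+$ & $A_{n-1}$ & $A_{n+1}$ & $R'$ & $\kappa$ \rule{0mm}{4.5mm} \\
\hline
\end{tabular}
\end{center}
Let $\gamma_C$ be the symmetric triangular probability density on $C$. It is continuous on $\real$, positive in the interior of $C$, and bounded by $1/\varepsilon$. For distinct cells $C$ and $D$ put
\[
\Lambda_i^{C,D}(y_1, \ldots, y_k) = \gamma_C(y_i) \prod_{j \neq i} \gamma_D(y_j).
\]

A {\em control}\/ is a continuous function $u : \Xi \to [-1,1]$. Given a control, let $M$ have density proportional to the integrable function
\begin{align}
& \sum_C \rho^{|n(C)|} \Big\{ R_C \prod_j \gamma_C(y_j) + s_C \sum_i \sum_\pm \big( 1 \pm u(i,y_i) \big) \Lambda_i^{C,C^\pm} \Big\} \nonumber \\
& \qquad + \sum_{n \neq n'} 2^{-|n-n'|-2} \, \rho^{(|n|+|n'|)/2} \sum_i \Lambda_i^{A_n,A_{n'}}. \label{eq:density}
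\end{align}
The first term will keep the chain in a cell for a long time. The second lets each state shift mass between its two partners, and the third connects the hubs.

To describe the chain, let $\xi = (i,y)$ lie in $C$ and $\xi' = (j,y')$ in $D$, where $j \neq i$, and put $n = n(C)$ and $n' = n(D)$. Integrating out the other coordinates in (\ref{eq:density}) leaves $\rho^{|n|} \gamma_C(y) \gamma_D(y') \, m(\xi,\xi')$, where
\begin{equation} \label{eq:m}
m(\xi,\xi') = \begin{cases}
R_C + r_{ijC} & \mbox{if } D = C, \\
s_C \, (1 \pm u(\xi)) & \mbox{if } D = C^\pm, \\
\rho^{|n'|-|n|} \, s_D \, (1 \pm u(\xi')) & \mbox{if } C = D^\pm, \\
2^{-|n-n'|-1} \rho^{(|n'|-|n|)/2} & \mbox{if $C$ and $D$ are distinct hubs,} \\
0 & \mbox{otherwise.}
\end{cases}
\end{equation}
The cases are mutually exclusive. The constant $r_{ijC}$ collects the terms $\Lambda_l^{C',C}$ with $l \notin \{ i,j \}$. Each such $l$ contributes at most $\frac12 + \delta + 8\kappa/\rho < 1$, so $0 \leq r_{ijC} \leq k$.

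On the states with index $j \neq i$, define the measure
\[
\nu(\xi, \mathrm{d}\xi') = \frac{w_j}{1 - w_i} \, m(\xi,\xi') \, \gamma_D(y') \dd y',
\]
and let $N(\xi)$ be its total mass. Up to the factor $\rho^{|n|} \gamma_C(y)$, this mass is the $i$th marginal of (\ref{eq:density}). The chain therefore stays in $\xi$ with probability $w_i$, and otherwise jumps according to $\nu(\xi, \cdot)/N(\xi)$. By (\ref{eq:m}), the mass of $\nu(\xi,\cdot)$ is distributed as follows.
\begin{itemize}
\item The cell $C$ itself has mass between $R_C$ and $R_C + k$, and its two partners together have mass $2 s_C$.
\item If $C = A_n$, the hubs to its left have a total mass within $\delta$ of $\frac12$, as do the hubs to its right. The four satellites of $A_{n-1}$ and $A_{n+1}$ have total mass at most $8\kappa/\rho$.
\item If $C = B_n^\pm$, the hub $A_n$ has mass at most $2\theta$.
\end{itemize}
There is no other mass. In particular, the mass outside $C$ is at most 2, and $R_C \leq N(\xi) \leq R_C + k + 2$.

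The next lemma, which we prove in Appendix A, bounds the concentration of $Z$ from both sides.

\begin{lemma} \label{le:conc}
\begin{itemize}
\item[\rm (a)] The expected step length is bounded by an absolute constant. There is a constant $L$, depending on $c$ only, such that $\myE_\xi |Z - y| \leq L (\varepsilon + 1/R_C)$ for every control and every state $\xi = (i,y)$ in $C$.
\item[\rm (b)] Fix $R$, $R'$ and $d$. Let $\omega(\eta)$ be the supremum of $\myP_\xi(Z \in J)$ over all $\varepsilon \in (0, \frac{d}{4}]$, all controls, all states $\xi$ and all closed intervals $J$ of length $\eta$. Then $\omega(\eta) \to 0$ as $\eta \downarrow 0$.
\end{itemize}
\end{lemma}

We now choose the parameters so that hubs are concentrated on the unit scale but diffuse on the scale $d$, satellites are concentrated on the scale $d$, and both are diffuse on the scale $\varepsilon$.

\begin{lemma} \label{le:param}
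There are $R$, $d$, $R'$ and $\varepsilon$ such that, for every control,
\begin{itemize}
\item[\rm (i)] $\myP_\xi(|Z - y| \geq \frac14) \leq \delta$ for all states $\xi = (i,y)$,
\item[\rm (ii)] $\myP_\xi(|Z - y| \geq \frac{d}{2}) \leq \delta$ if $\xi$ lies in a satellite,
\item[\rm (iii)] $\myP_\xi(|Z - n| \leq 2d) \leq 0.041$ if $\xi$ lies in $A_n$,
\item[\rm (iv)] $2 (R' + k) \, \omega(2\varepsilon) \leq \delta$.
\end{itemize}
\end{lemma}

{\em Proof.} First take $R \geq \max\{1, 8L/\delta\}$. In each step, the chain leaves a hub with probability at least $(1 - \max_i w_i)(1 - 2\delta)/(R + k + 2)$. So there is a $t_0$, independent of the remaining parameters and the control, such that the exit time $\tau$ from a hub exceeds $t_0$ with probability at most $\delta$. Take $d = c^{t_0}/10$, and then $R' \geq \max\{ R, 4L/(d\delta) \}$. Finally, by Lemma \ref{le:conc}(b), take $\varepsilon \leq \min\{ d/4, 1/R' \}$ so small that (iv) holds. Markov's inequality and Lemma \ref{le:conc}(a) give (i) and (ii).

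For (iii), let $Z_\tau = (1-c) \sum_{t \geq 0} c^t X_{\tau + t}$. Then $Z - n$ differs from $c^\tau (Z_\tau - n)$ by at most $\varepsilon$. On leaving $A_n$, the chain enters $B_n^- \cup B_n^+$ with probability at most $2\theta/(1 - 2\delta)$, and otherwise $|X_\tau - n| \geq \frac34$. By (i) and the strong Markov property, $|Z_\tau - X_\tau| < \frac14$ with probability at least $1 - \delta$. Outside an event of probability at most $2\theta/(1 - 2\delta) + 2\delta < 0.041$, we thus have $|Z - n| \geq c^{t_0}/2 - \varepsilon > 2d$. \done

\subsection{Balancing the states} \label{sec:balance}

Fix the parameters as in Lemma \ref{le:param}. The following is the key step.

\begin{lemma} \label{le:balance}
There is a control for which every state is balanced.
\end{lemma}

{\em Proof.} For $\xi = (i,y)$ let $e(\xi) = 2 K_\xi(y) - 1$. Equation (\ref{eq:step}) with $z = y$ gives
\[
N(\xi) \, e(\xi) = \int \big( 2 K_{\xi'}(y) - 1 \big) \, \nu(\xi, \mathrm{d}\xi').
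\]
Say that $\xi' = (j,y')$ is {\em close}\/ to $\xi$ if they lie in the same cell, or if $\xi$ lies in a satellite $B_n^\pm$ and $\xi'$ in $A_n$. Define
\[
v(\xi,\xi') = \begin{cases}
2 K_{\xi'}(y) - 2 K_{\xi'}(y') & \mbox{if $\xi'$ is close to $\xi$,} \\
2 K_{\xi'}(y) - 1 & \mbox{otherwise.}
\end{cases}
\]
It suffices to find a control such that
\begin{equation} \label{eq:goal}
\int v(\xi,\xi') \, \nu(\xi, \mathrm{d}\xi') = 0 \qquad \mbox{for all } \xi.
\end{equation}
Indeed, $N(\xi) e(\xi)$ then equals the integral of $e(\xi')$ over the states close to $\xi$. States in the partner cells are not close and have mass at least $2\kappa$. Hence $\sup |e| \leq \{ 1 - 2\kappa/(R' + k + 2) \} \sup |e|$, which forces $e = 0$.

For $\xi$ in $C$, decompose
\[
\nu(\xi, \cdot) = s_C (1 + u(\xi)) \, \nu^+ + s_C (1 - u(\xi)) \, \nu^- + \nu^0,
\]
where $\nu^\pm$ is a probability measure on the states in $C^\pm$, and $\nu^0$ gives no mass to the partners. By (\ref{eq:m}), these three measures depend on $\xi$ only through $i$ and $C$. Let $V^+$, $V^-$ and $V^0$ be the corresponding integrals of $v(\xi, \cdot)$. The satellites of a hub are at distance at least $d/2$ from it, and the partners of a satellite are at distance at least $\frac14$ from it. Thus (i) and (ii) give
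\[
-1 \leq V^+ \leq -1 + 2\delta \qquad \mbox{and} \qquad 1 - 2\delta \leq V^- \leq 1.
\]
Equation (\ref{eq:goal}) is therefore equivalent to $u = \Psi(u)$, where
\[
\Psi(u)(\xi) = \frac{V^0 + s_C (V^+ + V^-)}{s_C (V^- - V^+)}.
\]

We first show that $|\Psi(u)| \leq 1$ for every control $u$. It is enough that $|V^0| \leq (2 - 6\delta) s_C$. By (iv), the cell $C$ itself contributes at most $\delta$ to $|V^0|$. If $C$ is a hub, then by (i) the function $v$ is within $2\delta$ of $-1$ on the hubs to the right, and within $2\delta$ of $1$ on the hubs to the left. The masses on the two sides differ by at most $2\delta$, so the net contribution of the other hubs is at most $4\delta$ in absolute value. The remaining satellites contribute at most $8\kappa/\rho$, and so
\[
|V^0| \leq 5\delta + 8\kappa/\rho < 0.025 < (2 - 6\delta) \, \theta.
\]
If $C = B_n^\pm$ and $\xi'$ lies in $A_n$, then both $y$ and $y'$ are within $2d$ of $n$, and (iii) gives $|v(\xi,\xi')| \leq 0.082$. In this case,
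\[
|V^0| \leq \delta + 2\theta \cdot 0.082 < 0.0034 < (2 - 6\delta) \, \kappa.
\]

Next we check compactness. For fixed $i$ and $C$, the quantities $V^\pm$ and $V^0$ depend on $y$ only through $K_{\xi'}(y)$. If $y$ moves by $\eta$ within $C$, each of them changes by at most $2 (R' + k + 2) \, \omega(\eta)$. The denominator of $\Psi$ is at least $\kappa$. Hence $\Psi(u)$ has a modulus of continuity on each cell that is a fixed multiple of $\omega$. Let $\mathcal{U}$ be the set of the controls with this modulus, in the topology of uniform convergence on each cell. It is nonempty and convex, it is compact by the Arzel\`a--Ascoli theorem, and $\Psi$ maps it into itself.

To see that $\Psi$ is continuous, let $u_l \to u$ in $\mathcal{U}$. By (\ref{eq:m}) and dominated convergence, $\nu(\xi, \cdot)$ and $P(\xi, \cdot)$ converge in total variation for each $\xi$. By induction, so does the law of the first $t$ steps under $\myP_\xi$. The remainder after $t$ terms in the second series in (\ref{eq:Z}) has expected absolute value $O(c^t)$, uniformly in the control. Thus each $K_\xi$ converges weakly, and even pointwise, since the limit is continuous by Lemma \ref{le:conc}(b). It follows that $\Psi(u_l) \to \Psi(u)$ pointwise, and by equicontinuity uniformly on each cell.

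By the Schauder--Tychonoff theorem, every continuous self-map of a nonempty, compact and convex subset of a locally convex space has a fixed point (Dunford and Schwartz 1958, Section V.10). So $\Psi$ has a fixed point, and it satisfies (\ref{eq:goal}). \done

The last ingredient, which we prove in Appendix B, is where the threshold $\max_i w_i$ enters.

\begin{lemma} \label{le:dens}
For every control and every state $\xi = (i,y)$, we have $K_\xi \in \cD^+$. If $w_i < c$, then $K_\xi \in \cD^{++}$.
\end{lemma}

{\em Proof of sufficiency in Theorem \ref{th:main}.} Take the control from Lemma \ref{le:balance}. By Lemmas \ref{le:conc}(a) and \ref{le:dens}, Lemma \ref{le:chain} applies with $\cF = \cD^+$, and with $\cF = \cD^{++}$ if $\max_i w_i < c$. This gives (C1) and (C3). The medians have a joint density, so they are almost surely distinct, which gives (C2). Finally, $M_i$ falls into a cell $C$ with probability $O(\rho^{|n(C)|})$, whence $\myE \, e^{a|Y|} < \infty$ for $a < \log(1/\rho)$. \done

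\subsection{Restrictions on the components}

The construction makes no attempt to give the components a common or symmetric shape. The next result shows that there are real obstacles to doing so.

\begin{proposition} \label{prop:shape}
Suppose that the SLP satisfies {\rm (C1)}, {\rm (C2)} and {\rm (C3)} with $\cF = \cD^+$.
\begin{itemize}
\item[\rm (a)] There is no location-scale family that contains $F_1, \ldots, F_k$ almost surely.
\item[\rm (b)] If $\myE |Y| < \infty$, then with positive probability the mean of some component differs from its median.
\end{itemize}
\end{proposition}

{\em Proof.} By Theorem \ref{th:main}, $c < 1$. For part (a), suppose that the family is generated by $F_0 \in \cD^+$ with median 0, and write $K_i = F_i^{(c)}$. Then $F_i = \beta \circ K_i$, where $\beta(x) = F_0(c F_0^{-1}(x))$. By (\ref{eq:coh}),
\[
\myE \int_{-\infty}^y G \dd K_i = \myE \int_{-\infty}^y F_i \dd K_i = \myE \int_0^{K_i(y)} \beta(x) \dd x.
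\]
Multiply by $w_i$ and sum over $i$, so that the left-hand side becomes $\frac12 \myE \, G(y)^2$. With $\Delta(x) = \int_0^x (\beta(s) - s) \dd s$, we obtain
\[
\sum_i w_i \, \myE \, \Delta(K_i(y)) = \frac12 \, \myE \Big[ G(y)^2 - \sum_i w_i K_i(y)^2 \Big] \leq 0.
\]
Letting $y \to \infty$ in the equality gives $\Delta(1) = 0$. As $\beta(s) > s$ on $(0,\frac12)$ and $\beta(s) < s$ on $(\frac12,1)$, it follows that $\Delta > 0$ on $(0,1)$. This contradicts the inequality.

For part (b), suppose that each $F_i$ has mean equal to its median $\mu_i$. Then $G$ has mean $\bar\mu = \sum_j w_j \mu_j$, and $\myE[\bar\mu \mid F_i] = \mu_i$. For $\varphi(x) = (1 + x^2)^{1/2}$, Jensen's inequality gives $\myE \, \varphi(\bar\mu) \geq \sum_i w_i \, \myE \, \varphi(\mu_i)$. By strict convexity, all the $\mu_i$ equal $\bar\mu$ almost surely. Computing $\myE |Y - \bar\mu|$ once from (C3) and once from (C1) now gives $\myE |Y - \bar\mu| = c \, \myE |Y - \bar\mu|$, which is impossible. \done

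\section{Generalized linear pools} \label{sec:GLP}

We now identify the members of $\cB^+$ with success probabilities in $(0,1)$. For a continuous and strictly monotone link $h$, the {\em generalized linear pool}\/ of $p_1, \ldots, p_k$ is
\begin{equation} \label{eq:GLP}
q = h^{-1} \Big( \sum_{i=1}^k w_i \, h(p_i) \Big).
\end{equation}
As the weights sum to 1, we may take $h$ to be increasing. Condition (\ref{eq:coh}) becomes $\myE[ \, q \mid p_i ] = p_i$.

\subsection{Incoherent links}

Dawid et al.~(1995) proved incoherence for particular links. The following criterion needs no special algebraic form. Roughly, it asks that near one endpoint the link be no more curved than the odds. We write $x_+ = \max\{x,0\}$.

\begin{theorem} \label{th:incoh}
Suppose that $h'$ is strictly positive and locally absolutely continuous on $(0,1)$, and that at least one of the integrals
\begin{equation} \label{eq:int}
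\int_{1/2}^1 \Big( \frac{h''(p)}{h'(p)} - \frac{2}{1-p} \Big)_{\!+} \dd p
\qquad \mbox{and} \qquad
\int_0^{1/2} \Big( - \frac{h''(p)}{h'(p)} - \frac{2}{p} \Big)_{\!+} \dd p
\end{equation}
is finite. Then the pool {\rm (\ref{eq:GLP})} is not coherent relative to $\cB^+$.
\end{theorem}

{\em Proof.} Interchanging success and failure if necessary, we assume that the first integral is finite. Express the link in terms of the odds $x = p/(1-p)$ as $g(x) = h(p)$. Since $g'(x) = (1-p)^2 h'(p)$, the assumption says that $\int_t^\infty (g''/g')_+ < \infty$ for all $t > 0$.

Suppose that $\myE[ \, q \mid p_i ] = p_i$ for each $i$. Let $x_i$ and $\bar{x}$ be the odds of $p_i$ and $q$, and let $\myE^*$ denote expectation under the equivalent probability measure with density $(1-q)/\myE(1-q)$. Then $\myE^* \bar{x} < \infty$ and
\[
\myE^*[ \, \bar{x} \mid p_i ] = \frac{\myE[ \, q \mid p_i]}{\myE[ 1 - q \mid p_i]} = x_i.
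\]
Fix $t > 0$. Let $\psi(x) = 0$ for $x \leq t$, let
\[
\psi(x) = \frac{x}{1+x} \, \exp \int_t^x (g''/g')_+ \qquad \mbox{for } x > t,
\]
and put $\varphi(x) = \int_0^x \psi$. The function $\psi$ is bounded, and both $\psi$ and $\psi/g'$ are nondecreasing. Thus $\varphi$ is Lipschitz, and both $\varphi$ and $\varphi \circ g^{-1}$ are convex. The latter property gives $\varphi(\bar{x}) \leq \sum_i w_i \varphi(x_i)$. Hence the nonnegative random variables
\[
D_i = \varphi(\bar{x}) - \varphi(x_i) - \psi(x_i) (\bar{x} - x_i)
\]
satisfy $\sum_i w_i \, \myE^* D_i \leq 0$, and so they vanish almost surely. As $\varphi$ is strictly convex on $(t, \infty)$, we have $\bar{x} = x_i$ almost surely on $\{ x_i > t \}$. Letting $t \downarrow 0$ shows that $p_i = q$ almost surely for each $i$, contrary to (C2). \done

The first integral is finite whenever $(1-p)^2 h'(p)$ is nonincreasing near 1. This covers the power links, including the identity, the reciprocal and the logarithm, as well as the logit and probit links. It is also finite whenever $h'$ is positive and Lipschitz on $[0,1]$.

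\subsection{Coherent links}

For the counterexamples we let the forecasts interlace, as in the two-envelope problem. By the theorem of Satop\"a\"a (2017), infinitely many values are unavoidable.

Let $k = 2$, and let $(x_n)_{n \in \mathbb{Z}}$ be a strictly increasing sequence in $(0,1)$. The first forecaster uses the terms with even index, and the second those with odd index. Let $q_n \in (x_n, x_{n+1})$ be the pool of $x_n$ and $x_{n+1}$, and define $m_n > 0$ by $m_0 = 1$ and
\begin{equation} \label{eq:ladder}
\frac{m_n}{m_{n-1}} = \frac{x_n - q_{n-1}}{q_n - x_n}, \qquad n \in \mathbb{Z}.
\end{equation}
If $\sum_n m_n < \infty$, let the pair $\{ x_n, x_{n+1} \}$ be issued with probability proportional to $m_n$. Then $p_1 \neq p_2$, and (\ref{eq:ladder}) states that $\myE[ \, q \mid p_i ] = p_i$. So the pool is coherent.

Recall that a positive function $f$ is {\em regularly varying}\/ with index $\alpha$ at $0$, or at $\infty$, if $f(\lambda x)/f(x) \to \lambda^\alpha$ there for all $\lambda > 0$.

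\begin{theorem} \label{th:coh}
Suppose that the increasing link $h$ maps $(0,1)$ onto $\real$, and that $-h(p)$ and $h(1-p)$ are regularly varying at $p = 0$ with indices less than $-1$. Then the pool {\rm (\ref{eq:GLP})} is coherent relative to $\cB^+$.
\end{theorem}

{\em Proof.} First let $k = 2$. For $\lambda > 1$ define $x_n$ by $h(x_n) = \mathrm{sign}(n) \, \lambda^{|n|}$. If $h(1-p)$ has index $-1/\alpha$, where $0 < \alpha < 1$, then $1 - h^{-1}(z)$ is regularly varying at $\infty$ with index $-\alpha$ (Bingham, Goldie and Teugels 1987, Theorem 1.5.12). Let $w$ be the weight of the forecaster who uses $x_n$. For $n \geq 2$,
\[
h(q_{n-1}) = \lambda^n \{ w + (1-w)/\lambda \} \qquad \mbox{and} \qquad h(q_n) = \lambda^n \{ w + (1-w) \lambda \}.
\]
As $n \to \infty$ with fixed parity, the ratio (\ref{eq:ladder}) therefore tends to
\[
\frac{\{ w + (1-w)/\lambda \}^{-\alpha} - 1}{1 - \{ w + (1-w) \lambda \}^{-\alpha}},
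\]
which in turn tends to $w^{-\alpha} - 1$ as $\lambda \to \infty$. The product over the two parities is
\[
(w_1^{-\alpha} - 1)(w_2^{-\alpha} - 1) = 1 - \frac{w_1^\alpha + w_2^\alpha - 1}{(w_1 w_2)^\alpha} < 1.
\]
For large $\lambda$ we conclude that $m_n$ decays geometrically as $n \to \infty$. Interchanging success and failure gives the same conclusion as $n \to -\infty$. So the pool is coherent.

For general $k$, draw an index $l$ uniformly at random. Given $l$, use the above construction with weights $w_l$ and $1 - w_l$, where forecaster $l$ issues the first forecast and all the others issue the second. The identities $\myE[ \, q \mid p_i ] = p_i$ hold conditionally on $l$, and hence unconditionally. Any two forecasters differ with positive probability. \done

For two familiar families of links, the two theorems meet.

\begin{corollary}
Let $k \geq 2$, and let the weights be strictly positive and sum to $1$.
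\begin{itemize}
\item[\rm (a)] If $h$ is the quantile function of Student's $t$ distribution with $\nu$ degrees of freedom, the pool is coherent relative to $\cB^+$ if and only if $\nu < 1$.
\item[\rm (b)] If $h(p) = \{ p^\lambda - (1-p)^\lambda \}/\lambda$ is Tukey's link, where $\lambda \neq 0$, the pool is coherent relative to $\cB^+$ if and only if $\lambda < -1$.
\end{itemize}
\end{corollary}

{\em Proof.} For $\nu < 1$ and $\lambda < -1$, Theorem \ref{th:coh} applies with indices $-1/\nu$ and $\lambda$, respectively. Let $f$ and $\bar{F}$ be the Student density and survival function, and put $z = h(p)$. Then $(1-p)^2 h'(p) = \bar{F}(z)^2/f(z)$, whose logarithmic derivative in $z$ is $(1 - \nu)/z + O(z^{-3})$ as $z \to \infty$. For $\nu \geq 1$ the positive part is integrable, and Theorem \ref{th:incoh} applies. For Tukey's link, $(1-p)^2 h'(p) = (1-p)^2 p^{\lambda - 1} + (1-p)^{\lambda + 1}$ is nonincreasing near 1 if $\lambda \geq -1$. \done

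For continuous distributions, every link on the closed unit interval is incoherent (Gneiting and Ranjan 2011, Theorem 3.4(a)). The final example shows that this does not carry over to binary events, and that the Lipschitz condition noted after Theorem \ref{th:incoh} cannot be relaxed to a H\"older condition.

\begin{example}
Let $k = 2$ with equal weights. For $n \in \mathbb{Z}$, let $\ell_n$ be proportional to $\{ (|n| + 2) \log^2 (|n| + 2) \}^{-1}$, with $\sum_n \ell_n = 1$. Put $x_n = \sum_{j < n} \ell_j$ and $a_n = 2n/(n^2 + 25)$, so that $|a_n| \leq \frac15$. Define $h$ on $[0,1]$ by $h(0) = 0$, $h(1) = 1$ and
\[
h^{-1}(z) = z + \frac{a_n \ell_n}{2} \, \sin^2 \! \Big( \pi \, \frac{z - x_n}{\ell_n} \Big), \qquad x_n \leq z \leq x_{n+1}.
\]
The derivative of $h^{-1}$ is $1 + \frac{\pi}{2} a_n \sin(2\pi (z - x_n)/\ell_n)$. It is bounded away from 0 and equals 1 at each $x_n$. For every $\alpha < 1$ the sequence $|a_n| \, \ell_n^{-\alpha}$ is bounded, so this derivative, and with it $h'$, is H\"older continuous of order $\alpha$ on $[0,1]$.

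Here $h(x_n) = x_n$ and $q_n = x_n + \ell_n (1 + a_n)/2$, and so (\ref{eq:ladder}) reads
\[
\frac{m_n \ell_n}{m_{n-1} \ell_{n-1}} = \frac{1 - a_{n-1}}{1 + a_n} = 1 - \frac{4}{n} + O(n^{-2}), \qquad |n| \to \infty.
\]
Hence $m_n = O(|n|^{-3} \log^2 |n|)$ is summable, and the pool is coherent relative to $\cB^+$.
\end{example}

\section{Discussion} \label{sec:discussion}

We have studied how far the incoherence of the linear pool extends. Within the spread-adjusted family, it persists when the components are widened and disappears as soon as they are contracted, provided that $c$ exceeds the largest weight if continuous, strictly positive densities are required. The three spread-adjusted pools fitted by Gneiting and Ranjan (2011, Section 4) have $(\max_i w_i, c)$ equal to $(0.460, 0.783)$, $(0.304, 0.768)$ and $(0.756, 0.940)$. After dropping one component with weight zero, all three lie in the range of Theorem \ref{th:main}(b).

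That said, coherence is an existence property. Our prediction spaces come from a fixed point theorem and are not meant as models for data. By Proposition \ref{prop:shape}, the spread-adjusted pool is never exactly right for ideal Gaussian components. What Theorem \ref{th:main} shows is that, for $c < 1$, no argument from the laws of probability alone can rule the formula out.

For binary events, the conjecture of Dawid et al.~(1995) is true for the links in common use and false without restrictions on the link. Theorems \ref{th:incoh} and \ref{th:coh} do not classify all links. For instance, they leave out links that exceed the odds by only a logarithmic factor at both ends. We have not treated component-specific spread parameters or the beta-transformed linear pool.

\section*{Appendix A: Proof of Lemma \ref{le:conc}}

For part (a), equation (\ref{eq:m}) shows that the integral of $|y' - y|$ with respect to $\nu(\xi, \cdot)$, taken over the states outside the cell of $\xi$, is at most an absolute constant $L_0$. From a state in a cell $D$, a step thus has expected length at most $2\varepsilon + L_0/R_D \leq 1 + L_0$, and it leaves $D$ with probability at most $2/R_D$. A chain started in $C$ has left $C$ by time $t - 1$ with probability at most $2(t-1)/R_C$. Consequently,
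\[
\myE_\xi |X_t - X_{t-1}| \leq 2\varepsilon + \frac{L_0}{R_C} + L_0 \, \frac{2(t-1)}{R_C},
\]
and the claim follows from the second series in (\ref{eq:Z}).

For part (b), let $\omega_A(\eta) \leq \omega(\eta)$ be the supremum restricted to states in hubs. Both functions are nondecreasing. Suppose that $\omega(0+) > 0$, and choose an integer $\ell \geq 2$ with $2L/(\ell - 1) < \omega(0+)$. Let $J$ have length $\eta \leq c$. By (\ref{eq:step}),
\[
\myP_\xi(Z \in J) = \int \myP_{\xi'}(Z \in J') \, P(\xi, \mathrm{d}\xi'),
\]
where $J' = (J - (1-c) y)/c$ has length $\eta/c \leq 1$.

If $\xi$ lies in $A_n$, one of the hubs $A_{n - \ell}$ and $A_{n + \ell}$ is at distance at least $\ell - 1$ from $J'$. The chain moves there with probability at least some $\alpha > 0$ that does not depend on $\xi$, $u$ or $\varepsilon$. From there, $Z \in J'$ has probability at most $2L/(\ell - 1)$, by part (a) and Markov's inequality. Thus
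\[
\omega_A(\eta) \leq (1 - \alpha) \, \omega(\eta/c) + \alpha \, \frac{2L}{\ell - 1},
\]
and so $\omega_A(0+) < \omega(0+)$.

If $\xi$ lies in a satellite, the chain moves to a hub with probability at least $\alpha' = 2\kappa (1 - \max_i w_i)/(R' + k + 2)$. Then $\myP_\xi(Z \in J) \leq (1 - \alpha') \, \omega(\eta/c) + \alpha' \omega_A(\eta/c)$. Combining the two cases and letting $\eta \downarrow 0$, we find that
\[
\omega(0+) \leq (1 - \alpha') \, \omega(0+) + \alpha' \omega_A(0+) < \omega(0+),
\]
a contradiction. \done

\section*{Appendix B: Proof of Lemma \ref{le:dens}}

Let $p(\xi, \xi')$ be the density of $\nu(\xi, \cdot)/N(\xi)$ with respect to the product of counting and Lebesgue measure. By (\ref{eq:m}), it is at most a constant times $2^{-|n - n'|/2}$, where $n$ and $n'$ label the cells of $\xi$ and $\xi'$. It is continuous in both positions on any pair of cells, and it vanishes when $y'$ is an endpoint of a cell.

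The chain spends $s \geq 1$ time units in $\xi = (i,y)$, jumps to $\xi' = (j,y')$, spends $s' \geq 1$ time units there, and jumps to a state $\xi''$. Given $j$, the holding times are independent of $y'$ and $\xi''$, with probabilities $\pi_j(s,s') = w_i^{s-1} (1 - w_i) \, w_j^{s'-1} (1 - w_j)$. Moreover,
\[
Z = (1 - c^s) \, y + \lambda y' + c^{s+s'} Z'', \qquad \lambda = c^s (1 - c^{s'}),
\]
where $Z''$ has conditional law $K_{\xi''}$. For a cell $D$, let
\[
\phi_{j,D,\xi''}(y') = p(\xi, (j,y')) \; p((j,y'), \xi'') \qquad \mbox{for } y' \in D,
\]
and let it vanish elsewhere. This function is continuous on $\real$. Its supremum, integrated over $\xi''$ and summed over $j$ and $D$, is finite. By Tonelli's theorem, $K_\xi$ has the density
\[
f_\xi(z) = \sum_{j \neq i} \sum_{D} \sum_{s,s' \geq 1} \frac{\pi_j(s,s')}{\lambda} \iint \phi_{j,D,\xi''} \Big( \frac{z - (1 - c^s) y - c^{s+s'} x}{\lambda} \Big) \dd K_{\xi''}(x) \dd \xi''.
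\]
Now $\lambda \geq (1-c) \, c^s$. If $w_i < c$, then $\sum_{s,s'} \pi_j(s,s')/\lambda < \infty$, and $f_\xi$ is bounded and continuous by dominated convergence.

It remains to show that $f_\xi(z) > 0$ for every $z$, whatever the value of $c < 1$. Fix $j \neq i$, and choose a hub $D$ in whose interior $p(\xi, (j, \cdot))$ is positive. If $\xi$ lies in a hub, that hub will do. Otherwise take a partner $C^\pm$ with $1 \pm u(\xi) > 0$. Then $\phi_{j,D,\xi''}$ is positive in the interior of $D$ whenever $\xi''$ has an index other than $j$ and lies in the interior of any hub.

Take $s = 1$. The values of $x$ for which the argument of $\phi_{j,D,\xi''}$ lies in the interior of $D$ form an open interval of length $2\varepsilon (c^{-s'} - 1)$. For large $s'$ this length exceeds 2, so the interval contains $[n'' - \frac12, n'' + \frac12]$ for some integer $n''$. By Lemma \ref{le:param}(i), it has positive mass under $K_{\xi''}$ for all $\xi''$ in $A_{n''}$. The corresponding term of $f_\xi(z)$ is therefore positive. \done

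\section*{References}

\begin{list}{}{\itemsep 0mm \parsep 1mm \itemindent -7mm \leftmargin 7mm}

\item Berrocal, V.~J., Raftery, A.~E.~and Gneiting, T.~(2007). Combining spatial statistical and ensemble information for probabilistic weather forecasting. {\em Monthly Weather Review}, {\bf 135}, 1386--1402.

\item Bingham, N.~H., Goldie, C.~M.~and Teugels, J.~L.~(1987). {\em Regular Variation}. Cambridge University Press.

\item Dawid, A.~P., DeGroot, M.~H.~and Mortera, J.~(1995). Coherent combination of experts' opinions (with discussion). {\em Test}, {\bf 4}, 263--313.

\item Diaconis, P.~and Freedman, D.~(1999). Iterated random functions. {\em SIAM Review}, {\bf 41}, 45--76.

\item Dunford, N.~and Schwartz, J.~T.~(1958). {\em Linear Operators, Part I}. Interscience.

\item Glahn, B., Peroutka, M., Wiedenfeld, J., Wagner, J., Zylstra, G., Schuknecht, B.~and Jackson, B.~(2009). MOS uncertainty estimates in an ensemble framework. {\em Monthly Weather Review}, {\bf 137}, 246--268.

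\item Gneiting, T.~and Ranjan, R.~(2011). Combining predictive distributions. Preprint, \url{arXiv:1106.1638}, version of June 2011.

\item Gneiting, T.~and Ranjan, R.~(2013). Combining predictive distributions. {\em Electronic Journal of Statistics}, {\bf 7}, 1747--1782.

\item Hora, S.~C.~(2004). Probability judgments for continuous quantities: Linear combinations and calibration. {\em Management Science}, {\bf 50}, 597--604.

\item Kn\"uppel, M.~and Kr\"uger, F.~(2022). Forecast uncertainty, disagreement, and the linear pool. {\em Journal of Applied Econometrics}, {\bf 37}, 23--41.

\item Kr\"uger, F.~(2026). A kernel score perspective on forecast disagreement and the linear pool. Preprint, \url{arXiv:2412.09430}.

\item Lichtendahl, K.~C., Grushka-Cockayne, Y., Jose, V.~R.~R.~and Winkler, R.~L.~(2019). Bayesian ensembles of binary-event forecasts: When is it appropriate to extremize or anti-extremize? Preprint, \url{arXiv:1705.02391}.

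\item Ranjan, R.~and Gneiting, T.~(2010). Combining probability forecasts. {\em Journal of the Royal Statistical Society Ser.~B}, {\bf 72}, 71--91.

\item Samet, D.~(1998). Iterated expectations and common priors. {\em Games and Economic Behavior}, {\bf 24}, 131--141.

\item Samet, D., Samet, I.~and Schmeidler, D.~(2004). One observation behind two-envelope puzzles. {\em American Mathematical Monthly}, {\bf 111}, 347--351.

\item Satop\"a\"a, V.~A.~(2017). Combining information from multiple forecasters: Inefficiency of central tendency. Preprint, \url{arXiv:1706.06006}.

\item Stone, M.~(1961). The opinion pool. {\em Annals of Mathematical Statistics}, {\bf 32}, 1339--1342.

\end{list}

\end{document}
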